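# Best-of-Leaders: The Exact Price of Tuning-Free Optimality in Pass@$k$ Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pass@$k$ inference, an algorithm samples $N$ responses from a language model, scores them with an imperfect reward model, and submits $k$ of them. Existing minimax results fix one error metric and one notion of coverage, and they need a parameter tuned to unknown quantities. We remove these restrictions and determine the exact cost in extra submissions. Our strategy, Best-of-Leaders (BoL), submits every sample that was among the top $k$ when it arrived. Consider any guarantee that depends on the joint law of score and true reward and does not weaken as the reward model improves. If some strategy attains it with $k$ submissions, then BoL attains it with the same $N$ and the same constants. BoL submits at most $\sum_{j\le N}\min\{1,k/j\}\le k(1+\ln(N/k))$ responses in expectation, and no strategy with this property submits fewer on any instance. We then turn to instance optimality. A variant that uses answer frequencies matches the minimax regret of every fixed language model and reward model, up to arbitrarily small slack, with $O(k\log^2N)$ submissions. This order is also necessary.

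## 1 Introduction

Repeated sampling is a simple way to turn computation into accuracy for large language models (Brown et al., 2024; Snell et al., 2024). The difficulty lies in selection. Majority voting (Wang et al., 2022) misses correct answers that are rare. Best-of-$N$ (BoN) trusts a reward model and eventually selects its mistakes (Gao et al., 2023).

Recent theory repairs this one model at a time. Huang et al. (2025) treated squared error and $\chi^2$ coverage. Sriraman and Block (2026) treated ranking error and win rate, and found that the algorithm of Huang et al. is suboptimal there. Di et al. (2025) introduced the Pass@$k$ problem and proved that Best-of-Majority (BoM) has the optimal worst-case rate when the best response is unique. They left multiple optima and instance-dependent lower bounds open. All three algorithms need a parameter that depends on the coverage or the error at the given prompt. This raises our first question:

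*Q1: Can one untuned strategy be optimal for all error metrics and coverage notions, and at what cost?*

We show that it suffices to run top-$k$ BoN sequentially and keep every response that was ever in the lead. The cost is a longer list, and we prove that this list is exactly the shortest possible.

A worst-case guarantee can still be loose for the models at hand, especially when answers repeat. We therefore also ask:

*Q2: Can one strategy match the minimax regret of every fixed language model and reward model?*

The answer is again yes, at the cost of one more logarithm. Table 1 summarizes the results.

**Table 1:** Comparison of strategies, where $L_{k,N}=\sum_{j\le N}\min\{1,k/j\}$.

| Strategy | Tuned to the prompt | Matches | Submissions | Lower bound |
|---|---|---|---|---|
| Huang et al. (2025) | Yes | Worst-case rate, squared error | $1$ | – |
| Sriraman and Block (2026) | Yes | Worst-case rate, ranking error | $1$ | – |
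| BoM (Di et al., 2025) | Yes | Worst-case rate, unique optimum | $k$ | – |
| **BoL** (Theorem 5.1) | No | Every monotone guarantee, exactly | $L_{k,N}$ | $L_{k,N}$ (Theorem 6.1) |
| **Stratified BoL** (Theorem 5.5) | No | Minimax regret of the given models | $O(k\log^2N)$ | $\Omega(k\log^2N)$ (Theorem 6.3) |

Our contributions are the following.

- **A universal strategy.** BoL attains every monotone guarantee that any strategy attains with $k$ submissions. It allows multiple optima, arbitrary comparators and several reward models. Its reward never decreases with $N$ on any sample path.
- **An instance-optimal strategy.** Stratified BoL competes with strategies that know the reference policy, the reward model, the error and the coverage. It uses only scores and empirical frequencies.
- **Matching lower bounds.** Neither list can be shortened. Even recovering the rate of BoM up to a constant, without tuning, requires $\Omega(k\log(N/k))$ submissions.

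**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The maximum reward of an empty list is $0$. For $k\le N$, we have $k\ln(N/k)\le L_{k,N}\le k(1+\ln(N/k))$.

## 2 Related Work

**Inference strategies.** Quantilizers (Taylor, 2016) sample from above a score threshold. Misra et al. (2026) showed that pooling scores by ironing (Myerson, 1981) removes the nonmonotonicity of BoN, with pools that depend on the true reward. Their work is closest to ours in technique, and Appendix A compares the two. Liu et al. (2027) used logarithmically many BoN budgets to estimate the BoN curve from few labels.

**Adaptive search.** Dughmi et al. (2026) gave a constant-competitive policy for costly verification, assuming that correctness is monotone in the score. We make no such assumption, since it excludes reward hacking. Our logarithmic overhead resembles that of universal restart schedules (Luby et al., 1993).

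**Probabilistic tools.** The samples kept by BoL are classical record values (Rényi, 1962). We also use the concordance order (Tchen, 1980), isotonic distributional regression (Henzi et al., 2021; Arnold and Ziegel, 2025), dependent rounding (Srinivasan, 2001), and the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021).

## 3 Pass@$k$ Inference Under General Error Models

Fix a prompt. An *instance* $\mathcal I=(\mu,\hat r,r^*)$ consists of a reference policy $\mu=\pi_{\rm ref}$ on a countably infinite response space, a score $\hat r(y)\in[0,1]$, and a true reward $r^*(y)\in[0,1]$. We ignore responses of probability zero. Theorem 5.1 and the first claim of Theorem 6.1 allow scores in any partially ordered set, such as the score vectors of several reward models.

A *$(k,N)$-strategy* $\mathcal A$ draws $N$ independent responses from $\mu$. It observes the responses, their scores and their probabilities, and submits a set $T$ of at most $k$ of them. It may be randomized, and it never observes $r^*$. Its value is
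$$\mathrm{Val}(\mathcal A,\mathcal I)=\mathbb E\big[\max\nolimits_{y\in T}r^*(y)\big].$$
Its regret against a comparator policy $\pi$ is $\mathbb E_\pi[r^*]-\mathrm{Val}(\mathcal A,\mathcal I)$. For $C\ge1$, the best reward available at coverage $C$ is
$$B_C(r^*)=\sup\{\mathbb E_\pi[r^*]:\ \mathbb E_\pi[\pi/\mu]\le C\}.$$

An instance has a *unique optimum* if exactly one response $y^*$ has reward $1$. In that case we follow Di et al. (2025) and write $C^*=1/\mu(y^*)$, $\epsilon_{\rm opt}=1-\hat r(y^*)$, $\epsilon_{\rm RM}^2=\mathbb E_\mu(\hat r-r^*)^2$ and $\mathrm{Regret}=1-\mathrm{Val}$.

The *law* $Q$ of an instance is the distribution of $(Z,R)=(\hat r(y),r^*(y))$ for $y\sim\mu$. We call $Q$ *aligned* if $Q(R>t\mid Z=z)$ is nondecreasing in $z$ for every $t$. On an aligned law, a higher score is never worse.

**Definition 3.1.** A law $Q'$ is *at least as accurate* as $Q$, written $Q\preceq Q'$, if the two have the same marginals and
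$$Q(Z\in U,\,R>t)\le Q'(Z\in U,\,R>t)$$
for all $t$ and all upward closed sets of scores $U$.

**Definition 3.2.** A *monotone guarantee* is a nonnegative function $G$ on laws with $G(Q)\le G(Q')$ whenever $Q\preceq Q'$. A strategy *attains* $G$ if, for every $Q$, its value is at least $G(Q)$ on all instances with law $Q$. We write $\mathcal G_{k,N}$ for the set of monotone guarantees that some $(k,N)$-strategy attains.

**Lemma 3.3.** *Let $Q\preceq Q'$.*

*(a) For convex $\phi:\mathbb R\to\mathbb R$ and bounded nondecreasing $h_1,h_2$, the error $\mathbb E\,\phi(h_1(Z)-h_2(R))$ is no larger under $Q'$ than under $Q$. The same holds for the ranking error $\frac12\mathbb E|\mathrm{sgn}(Z_1-Z_2)-\mathrm{sgn}(R_1-R_2)|$ of two independent samples.*

*(b) The benchmark $B_C$ is the same under both laws. So is the benchmark defined by any $f$-divergence constraint.*

Thus a statement of the form "if the error is at most $\epsilon$, then the regret at coverage $C$ is at most $\Delta$" is a monotone guarantee, with $G=(B_C-\Delta)_+\mathbf 1[\text{error}\le\epsilon]$. This covers $L^p$ and ranking errors, with $\chi^2$, KL or uniform coverage.

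## 4 Fragility of Tuned Inference Strategies

BoM discards responses whose empirical frequency is below a threshold $\alpha$ and submits the highest-scoring survivors. The case $\alpha=0$ is BoN. Its analysis takes $\alpha=3/(4C^*)$, and no threshold works without that knowledge, even with many submissions.

**Proposition 4.1.** *Let $N$ be large, $K\le N^{1/4}$ and $\alpha\in[0,1]$. There is a unique-optimum instance with $\epsilon_{\rm opt}\le1/N$, $C^*\le\sqrt N$ and $C^*\epsilon_{\rm RM}^2=O(N^{-1/4})$ on which BoM with threshold $\alpha$ and $K$ submissions has regret at least $1/2$.*

On all such instances, the strategy below has vanishing regret with at most $1+\ln N$ expected submissions (Theorem 5.4).

## 5 Universal Algorithms for Pass@$k$ Inference

### 5.1 Best-of-Leaders

> **Algorithm 1: Best-of-Leaders (BoL).** Input: $k$, $N$.
> 1. Draw $y_1,\dots,y_N$ from $\mu$.
> 2. Call sample $i$ a *leader* if fewer than $k$ indices $j<i$ have $\hat r(y_j)\ge\hat r(y_i)$.
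> 3. Submit all leaders.

The list only grows with $N$ and $k$. The value of BoL depends only on the law, so we write it as $\mathrm{Val}(\mathrm{BoL},Q)$.

**Theorem 5.1 (Universality).** *For every law $Q$ there is an aligned law $Q^\uparrow\succeq Q$ such that, for all $k,N$ and every $(k,N)$-strategy $\mathcal A$,*
$$\inf_{\mathcal I\text{ with law }Q^\uparrow}\mathrm{Val}(\mathcal A,\mathcal I)\ \le\ \mathrm{Val}(\mathrm{BoL},Q).$$
*Consequently, BoL attains every $G\in\mathcal G_{k,N}$.*

The competitor here has a more accurate reward model than BoL, and it may be designed with full knowledge of $Q^\uparrow$.

*Proof sketch.* For each reward level $t$, let $g_t$ be the isotonic regression of $\mathbf 1[R>t]$ on the score. These functions are the conditional tail probabilities of a law $Q^\uparrow\succeq Q$. Under $Q^\uparrow$, the best way to exceed $t$ is to submit the $k$ samples with the largest $g_t$. Isotonic regression is calibrated, so this selection has the same success probability under $Q$. If ties go to earlier samples, all $k$ selected samples are leaders, whatever $g_t$ is. Appendix B gives the details. ∎

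The proof compares the best submitted rewards at every level $t$. It therefore also applies to win rate, which is a nondecreasing transformation of the reward determined by its marginal.

A hard cap on the number of submissions costs nothing beyond rounding.

**Proposition 5.2.** *BoL submits at most $L_{k,N}$ responses in expectation. For every integer $K\ge1$, there is a $(K,N)$-strategy that uses only score ranks and has value at least $\min\{1,K/L_{k,N}\}\cdot\mathrm{Val}(\mathrm{BoL},Q)$ on every law $Q$.*

We obtain a description of the minimax regret in any error model. Let $\mathcal Q$ be a class of laws closed upward under $\preceq$, and let $B$ be a benchmark determined by the reward marginal. Let $M_{k,N}$ be the minimax value of $B-\mathrm{Val}$, over $(k,N)$-strategies and instances with law in $\mathcal Q$. Let $V_{k,N}$ be the worst-case regret of submitting the $k$ highest-scoring samples, taken over the *aligned* laws in $\mathcal Q$ only.

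**Corollary 5.3.** *The worst-case regret of BoL on $\mathcal Q$ is at most $V_{k,N}$, and*
$$M_{\lceil L_{k,N}\rceil,N}\ \le\ V_{k,N}\ \le\ M_{k,N}.$$

Up to a logarithmic factor in $k$, the optimal scaling law is therefore that of plain BoN on instances without reward hacking. We also give an explicit bound, which holds for all comparators at once.

**Theorem 5.4.** *For every $p\ge1$ and every comparator $\pi$ with density $w=\pi/\mu$, the regret of BoL is at most*
$$\mathbb E_\pi\Big[(r^*-\hat r)_++\|\hat r-r^*\|_{L^p(\mu)}\,(w/k)^{1/p}+e^{-N/(1+w)}\Big].$$
*With a unique optimum, $\mathrm{Regret}\le\epsilon_{\rm opt}+\sqrt{C^*\epsilon_{\rm RM}^2/k}+e^{-N/(2C^*)}$.*

The second bound recovers the rate of BoM without knowledge of $C^*$.

### 5.2 Stratified Best-of-Leaders

A law does not record which answers repeat. To account for frequencies, we now fix $\mu$ and $\hat r$ and let only the true reward vary. Let $\phi:\mathbb R\to\mathbb R$ be convex with $0\le\phi\le1$ on $[-1,1]$, and put $\mathrm{err}(r)=\mathbb E_\mu\,\phi(\hat r-r)$. The minimax regret of the pair $(\mu,\hat r)$ is
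$$\mathcal M(\epsilon,C)=\inf_{\mathcal A}\ \sup_{r:\ \mathrm{err}(r)\le\epsilon}\big[B_C(r)-\mathrm{Val}(\mathcal A,(\mu,\hat r,r))\big].$$
Here the $(k,N)$-strategy $\mathcal A$ may depend on $\mu,\hat r,\phi,\epsilon$ and $C$. Define $\mathcal M^{\rm u}(\epsilon,C,\epsilon_0)$ in the same way, with benchmark $1$, over rewards that also have a unique optimum with $C^*\le C$ and $\epsilon_{\rm opt}\le\epsilon_0$.

> **Algorithm 2: Stratified BoL.** Input: $k$, $N$, tolerance $\eta\in(0,1]$. Set $\gamma=1+\eta$ and $\lambda=24\eta^{-2}\ln N$.
> 1. Draw $N$ samples and let $n_y$ be the count of $y$. Call $y$ *heavy* if $n_y\ge3\lambda$, and *light* otherwise.
> 2. Group the heavy responses by $\lfloor\log_\gamma n_y\rfloor$, and sort each group by decreasing score.
> 3. In each group, submit the response of rank $j$ independently with probability $\min\{1,k/j\}$.
> 4. Draw $N$ fresh samples, delete the heavy ones, and submit the leaders of the remaining sequence.

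**Theorem 5.5 (Instance optimality).** *Let $N\ge3$ and $\beta=4608\,\eta^{-5}(\ln N)^2/N$. Algorithm 2 submits at most $(1+\log_\gamma N)L_{k,N}$ responses in expectation. For every instance, every $\phi$ and every $\epsilon\ge\mathrm{err}(r^*)$, it satisfies the following.*

*(a) For every $C\ge1$,*
$$B_C(r^*)-\mathrm{Val}\ \le\ \mathcal M(\gamma^5\epsilon+\beta,\ \gamma^5C)+\sqrt{C\beta}+4/N.$$

*(b) If the instance has a unique optimum with $C^*\le1/\beta$, then*
$$\mathrm{Regret}\ \le\ \mathcal M^{\rm u}(\gamma^5\epsilon+\beta,\ \gamma^5C^*,\ \epsilon_{\rm opt})+4/N.$$

Read from right to left, these are instance-dependent lower bounds. Any regret that Algorithm 2 suffers is unavoidable with $k$ submissions for the same $\mu$ and $\hat r$, up to the stated slack.

*Proof sketch.* We turn $r^*$ into a random reward function $r'$. Within each heavy group, a random sequence of swaps moves larger rewards to higher scores. Light responses receive independent rewards from their isotonic law. The error and the benchmark are nearly preserved, while no strategy with $k$ submissions earns more on $r'$ than Algorithm 2 earns on $r^*$. See Appendix C. ∎

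## 6 General Lower Bounds

The strategies in this section may use any sampling budget. We first show that the list of BoL is minimal on every instance.

**Theorem 6.1.** *Let $\rho\in(0,1]$, and suppose that $\mathcal A$ attains $\rho G$ for every $G\in\mathcal G_{k,N}$. Then for every instance and every response $y$,*
$$\mathbb P(\mathcal A\text{ submits }y)\ \ge\ \rho\,\mathbb P(\mathrm{BoL}\text{ submits }y).$$
*If $\mathcal A$ submits at most $K$ responses in expectation on every instance, then $\rho\le K/L_{k,N}$.*

Together with Proposition 5.2, this shows that the best universal ratio with $K$ submissions is exactly $\min\{1,K/L_{k,N}\}$. The logarithm is needed even for the single error model of Di et al. (2025).

**Theorem 6.2.** *For every $a\ge2$ there are $c,c'>0$ with the following property. Suppose that $N\ge c'k$ and that a strategy satisfies*
$$\mathrm{Regret}\le a\Big(\epsilon_{\rm opt}+\sqrt{C^*\epsilon_{\rm RM}^2/k}+e^{-N/(aC^*)}\Big)$$
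*on all unique-optimum instances. Then on some instance it submits at least $ck\ln(N/k)$ responses in expectation.*

Instance optimality requires the second logarithm.

**Theorem 6.3.** *Fix $\eta\in(0,1]$ and $\phi(u)=u^2$. For large $N$ and $k\le N^{1/4}$, any strategy that satisfies Theorem 5.5(b) on all instances submits $\Omega(k\log^2N)$ responses in expectation on some instance.*

## 7 Conclusion

Keeping the past leaders of BoN replaces both the choice of an error model and the tuning of a parameter. The cost is exactly $L_{k,N}$ submissions, and it rises to $\Theta(k\log^2N)$ for instance optimality.

Our results compare guarantees. They do not say that BoL beats every strategy on every reward function. Corollary 5.3 brackets the tuned minimax regret but does not determine it at the same $k$. We have not optimized the additive terms in Theorem 5.5, and we have not run experiments.

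## A Comparison with Misra et al. (2026)

Misra et al. iron the mean true reward as a function of the score. They prove that BoN on the pooled scores is optimal among score-monotone rules with one output. Our proof irons each level set of the reward separately. This produces a whole law $Q^\uparrow$, which serves as a hard case for all strategies with $k$ outputs. BoL never computes the pools. With ties broken by arrival, its list contains the output of every pooled rule, including their optimal one.

## B Theoretical Guarantees of BoL (Algorithm 1)

### B.1 Proof of Lemma 3.3

(a) This is the classical concordance inequality. For $\phi(u)=(u-c)_+$, the error equals
$$\int_{\mathbb R}\big[\mathbb P(h_1(Z)>t)-\mathbb P(h_1(Z)>t,\ h_2(R)>t-c)\big]\,dt.$$
The set $\{h_1>t\}$ is upward closed, and $\{h_2>t-c\}$ is a half-line. Definition 3.1 extends to closed half-lines by taking limits, so the integral is no larger under $Q'$. On a bounded interval, any convex $\phi$ is an affine function plus a nonnegative mixture of such hinges. The affine part depends only on the marginals. For the ranking error, condition on one sample and apply this result to the other, then exchange their roles.

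(b) Replacing a density by its conditional expectation given the reward preserves its total mass and expected reward. By Jensen's inequality, it does not increase any $f$-divergence. The benchmark thus depends only on the reward marginal. ∎

In particular, with $q(u)=\max\{t\in[0,1]:\mu(r^*\ge t)\ge u\}$,
$$B_C(r^*)=\sup\Big\{\int_0^1wq:\ w\ge0,\ \int_0^1w=1,\ \int_0^1w^2\le C\Big\}.\tag{1}$$

### B.2 The isotonic law

Fix $Q$. The nondecreasing functions of $Z$ form a closed convex cone in $L^2(Q)$. Let $g_t(Z)$ be the projection of $X_t=\mathbf 1[R>t]$ onto this cone. The next lemma collects standard properties of isotonic regression.

**Lemma B.1.** *We have $\mathbb E[X_t\mid g_t(Z)]=g_t(Z)$. Moreover, keeping the score marginal and setting $Q^\uparrow(R>t\mid Z=z)=g_t(z)$ defines an aligned law with $Q\preceq Q^\uparrow$.*

*Proof.* For every $h$ in the cone, the projection satisfies
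$$\mathbb E[(X_t-g_t)(h-g_t)]\le0.\tag{2}$$
If $\psi$ is $1$-Lipschitz, both $g_t+\psi(g_t)$ and $g_t-\psi(g_t)$ lie in the cone. Hence $\mathbb E[(X_t-g_t)\psi(g_t)]=0$, which gives the first claim.

Let $s\le t$ and $d=(g_t-g_s)_+$. Apply (2) at level $s$ with $h=\max\{g_s,g_t\}$, and at level $t$ with $h=\min\{g_s,g_t\}$. Adding the results gives $\mathbb E[(X_s-X_t)d]+\mathbb E[d^2]\le0$. Since $X_s\ge X_t$, we get $d=0$. So $g_t$ is nonincreasing in $t$.

Projections are continuous, and $L^2$ convergence implies pointwise convergence on the countable support of $Z$. So $g_t(z)$ is right-continuous in $t$. It equals $1$ for $t<0$ and $0$ for $t\ge1$. Thus $Q^\uparrow$ is well defined and aligned.

Since $\mathbb Eg_t=\mathbb EX_t$, the reward marginal is unchanged. In particular, $Q^\uparrow$ has countable support. Finally, (2) with $h=g_t+\mathbf 1_U$ gives $Q\preceq Q^\uparrow$. ∎

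### B.3 Proof of Theorem 5.1

For independent scores $Z_1,\dots,Z_n$ and $t\in[0,1)$, define
$$F_n(t)=\mathbb E\min_{T\subseteq[n],\,|T|\le k}\ \prod_{i\in T}\big(1-g_t(Z_i)\big),\qquad W(Q)=\int_0^1(1-F_N(t))\,dt.$$

**Step 1: BoL earns at least $W(Q)$ on $Q$.** Fix $t$. Order $n$ samples by decreasing $g_t(Z_i)$, with ties going to the earlier index, and let $T_t$ consist of the first $\min\{k,n\}$. If $j<i$ and $Z_j\ge Z_i$, then $j$ precedes $i$ in this order. Hence every member of $T_t$ is a leader.

The set $T_t$ is determined by the vector $(g_t(Z_i))_{i\le n}$. By Lemma B.1, conditionally on this vector, the events $\{R_i>t\}$ are independent with probabilities $g_t(Z_i)$. Therefore
$$\mathbb P_Q(\text{no leader among }n\text{ samples has reward}>t)\le F_n(t).\tag{3}$$
Integrating over $t$ with $n=N$ gives $\mathrm{Val}(\mathrm{BoL},Q)\ge W(Q)$.

**Step 2: A strategy that sees only scores earns at most $W(Q)$ on $Q^\uparrow$.** Condition on the scores and on the strategy's randomness. This fixes the chosen indices $T$. The probability that none has reward above $t$ is $\prod_{i\in T}(1-g_t(Z_i))$, whose expectation is at least $F_N(t)$. Now integrate over $t$.

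**Step 3: General strategies.** Take a large integer $M$. For each pair $a=(z,v)$ in the support of $Q^\uparrow$, let $m_a=\lfloor MQ^\uparrow(a)\rfloor$, and put $M'=\sum_am_a$. Create $M'$ responses of probability $1/M$ each. Assign the pairs to them in uniformly random order, using pair $a$ exactly $m_a$ times. Put the leftover mass of each pair on one additional response. Every resulting instance has law $Q^\uparrow$.

By dominated convergence, $\sum_a|m_a/M-Q^\uparrow(a)|\to0$ as $M\to\infty$. So with probability tending to $1$, the $N$ samples are distinct members of the first $M'$ responses. Condition on any such sequence of responses. Their pairs form a sample without replacement, whose law tends to $(Q^\uparrow)^{\otimes N}$ in total variation and does not depend on the sequence. The only remaining inputs to $\mathcal A$ are the scores. By Step 2, its value averaged over assignments is at most $W(Q)+o(1)$. Hence
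$$\inf_{\mathcal I\text{ with law }Q^\uparrow}\mathrm{Val}(\mathcal A,\mathcal I)\le W(Q)\le\mathrm{Val}(\mathrm{BoL},Q).\tag{4}$$
If $\mathcal A$ attains a monotone $G$, then $G(Q)\le G(Q^\uparrow)\le\mathrm{Val}(\mathrm{BoL},Q)$. ∎

### B.4 Proofs of Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* Rank the samples by decreasing score, breaking ties at random, and condition on the ranked list with its rewards. The arrival order is then uniform. The sample of rank $j$ can be a leader only if it is among the first $k$ arrivals of ranks $1,\dots,j$. The relative ranks of a uniform permutation are independent and uniform (Rényi, 1962). So these events are independent, with probabilities $p_j=\min\{1,k/j\}$. This proves the size bound. It also shows that the leaders meet a given set $D$ of ranks with probability at most $1-\prod_{j\in D}(1-p_j)$.

We use dependent rounding (Srinivasan, 2001), with a dummy coordinate if the sum is not an integer. For any $x\in[0,1]^N$, it yields a random set $S$ such that $|S|\le\lceil\sum_jx_j\rceil$ and $\mathbb P(S\cap D=\emptyset)\le\prod_{j\in D}(1-x_j)$ for all $D$.

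Take $x_j=\theta p_j$ with $\theta=\min\{1,K/L_{k,N}\}$, and submit the ranks in $S$. The function $\theta\mapsto1-\prod_{j\in D}(1-\theta p_j)$ is concave on $[0,1]$ and vanishes at $0$. So $S$ meets $D$ with at least $\theta$ times the probability that the leaders do. Let $D$ be the ranks with reward above $t$, and integrate over $t$. ∎

*Proof of Corollary 5.3.* If $Q$ is aligned, then $Q^\uparrow=Q$, and the $k$ highest scores attain the minimum in $F_N(t)$ for every $t$. Hence $V_{k,N}$ is the supremum of $B(Q)-W(Q)$ over aligned $Q\in\mathcal Q$. Passing from $Q$ to $Q^\uparrow$ preserves $B$, $W$ and membership in $\mathcal Q$, so this equals the supremum over all of $\mathcal Q$. The claims follow from (4) and Proposition 5.2. ∎

### B.5 Proof of Theorem 5.4

Extend the sample to an infinite sequence arriving at the times of a unit-rate Poisson process. The copies of each response $y$ form independent Poisson processes of rate $\mu(y)$. Let $E_y$ be the first arrival time of $y$. For $w(y)>0$, the variable $E_y/w(y)$ is exponential with rate $\pi(y)$. Let $\tau$ be the minimum of these variables, attained at $Y$. Then $Y\sim\pi$, and $\tau$ is an independent unit exponential. Let $I$ be the index at which $Y$ first appears.

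Given $(Y,\tau)$, the numbers of copies of the responses $y$ before index $I$ are independent Poisson variables with means $\tau\mu(y)(w(Y)-w(y))_+$. Writing $e=\hat r-r^*$, we obtain
$$\mathbb E\Big[\sum_{i<I}|e(y_i)|^p\ \Big|\ Y\Big]\le w(Y)\,\|e\|_{L^p(\mu)}^p.\tag{5}$$
Also, given $Y$, the variable $I-1$ is geometric with mean at most $w(Y)$. So $\mathbb P(I>N\mid Y)\le e^{-N/(1+w(Y))}$.

Suppose that $I\le N$. If $I$ is a leader, then $Y$ is submitted. Otherwise, the first $k$ samples with score at least $\hat r(Y)$ precede $I$, and all of them are leaders. Each satisfies $r^*(Y)-r^*(y_i)\le(-e(Y))_++|e(y_i)|$. In both cases,
$$r^*(Y)-\max_{\text{leaders }i}r^*(y_i)\le(-e(Y))_++\Big(\frac1k\sum_{i<I}|e(y_i)|^p\Big)^{1/p}.$$
Take expectations using (5) and Jensen's inequality, and bound the loss by $1$ when $I>N$. ∎

## C Theoretical Guarantee of Stratified BoL (Algorithm 2)

We need a finite counterpart of the isotonic law that permutes the rewards exactly.

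**Lemma C.1.** *Start from $v\in[0,1]^m$. For $j=1,\dots,m$, draw $\sigma_j$ independently and uniformly from $[j]$, and swap the current entries at $\sigma_j$ and $j$ if the latter is larger. Let $v'$ be the result. For every $t\ge0$ and every $T\subseteq[m]$ with $|T|\le k$,*
$$\mathbb P\Big(\max_{i\in T}v'_i\le t\Big)\ \ge\prod_{j:\,v_j>t}\big(1-\min\{1,k/j\}\big).$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $u$ consist of the first $m-1$ entries after $m-1$ steps. It is independent of $\sigma_m$, and entry $m$ still equals $v_m$.

Suppose that $v_m\le t$. If $u$ is at most $t$ on $T\setminus\{m\}$, then $v'$ is at most $t$ on $T$. The induction hypothesis gives the claim.

Suppose that $v_m>t$. With probability at least $1-\min\{1,k/m\}$, we have $\sigma_m\notin T$. Condition on such a value $\sigma_m=i$. The last step leaves the entries in $T\setminus\{m\}$ unchanged. If $m\in T$, then $i<m$ and $v'_m\le u_i$. So $\max_Tv'\le\max_{T'}u$, where $T'\subseteq[m-1]$ is obtained from $T$ by replacing $m$, if present, with $i$. Apply the induction hypothesis to $T'$. ∎

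We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables:
$$\mathbb P(X\ge\gamma m)\le e^{-\eta^2m/3}\ \text{ if }\mathbb EX\le m,\qquad \mathbb P(X\le m/\gamma)\le e^{-\eta^2m/8}\ \text{ if }\mathbb EX\ge m.\tag{6}$$

*Proof of Theorem 5.5.* There are at most $\log_\gamma N$ heavy groups. Each of them, and the light sequence, contributes at most $L_{k,N}$ expected submissions. This gives the size bound.

**Step 1: The counts are accurate.** Put $m_y=N\mu(y)$. Let $\mathcal E$ be the event that every $y$ satisfies
$$\text{(i) }\ n_y>m_y/\gamma\ \text{ if }m_y\ge\lambda,\qquad\text{(ii) }\ n_y<\gamma\max\{m_y,\lambda\}+1.$$
Condition (i) concerns at most $N$ responses, and by (6) it fails for each with probability at most $N^{-3}$. For (ii), write $a=\gamma\max\{m_y,\lambda\}$. Then
$$\mathbb P(n_y\ge a+1)\le\mathbb E\big[n_y\mathbf 1[n_y\ge a+1]\big]=m_y\,\mathbb P\big(\mathrm{Bin}(N-1,\mu(y))\ge a\big)\le m_yN^{-8}.$$
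Since $\sum_ym_y=N$, we get $\mathbb P(\mathcal E)\ge1-1/N$.

On $\mathcal E$, a heavy response has $m_y>\lambda$ by (ii), and hence $m_y/\gamma<n_y<\gamma^2m_y$. Probabilities within a group therefore differ by a factor of at most $\gamma^4$. By (i), every light response has $\mu(y)<\kappa:=6\lambda/N$. Fix a first batch in $\mathcal E$, and let $\mathcal L$ be the set of light responses.

**Step 2: A hard random reward.** Define $r'$ on each heavy group by applying Lemma C.1 to its true rewards, listed by decreasing score. Let $g_t$ and $F_n$ be as in Appendix B, for the law of $(\hat r,r^*)$ under $\mu(\cdot\mid\mathcal L)$. For $y\in\mathcal L$, draw $r'(y)$ with $\mathbb P(r'(y)>t)=g_t(\hat r(y))$. All groups and all light responses use independent randomness. If $\mathcal L$ is empty, omit that part and set $F_0=1$.

Let $P(t)$ be the probability that line 3 of Algorithm 2 submits no response with $r^*>t$, and let $n\sim\mathrm{Bin}(N,\mu(\mathcal L))$. By (3), Algorithm 2 fails to exceed $t$ with probability at most $P(t)\,\mathbb EF_n(t)$.

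Now take any $(k,N)$-strategy $\mathcal A$. Its samples and its list $T$ are independent of $r'$. Conditionally on them, Lemma C.1 gives
$$\mathbb P\Big(\max_Tr'\le t\Big)\ge P(t)\prod_{y\in T\cap\mathcal L}\big(1-g_t(\hat r(y))\big).$$
The product runs over at most $k$ of its light samples, so its expectation is at least $\mathbb EF_n(t)$. Let $\mathrm{Val}_1$ be the value of Algorithm 2 given the first batch. Integrating over $t$ yields
$$\mathbb E_{r'}\,\mathrm{Val}(\mathcal A,(\mu,\hat r,r'))\le\mathrm{Val}_1.\tag{7}$$

**Step 3: The error barely grows.** If $z\ge z'$ and $v<v'$, convexity gives
$$\phi(z-v')+\phi(z'-v)\le\phi(z-v)+\phi(z'-v').$$
So the swaps do not increase the unweighted error of a group. Its $\mu$-weighted error grows by a factor of at most $\gamma^4$.

Let $e_{\mathcal L}$ be the contribution of $\mathcal L$ to $\mathrm{err}(r^*)$. The contribution of $\mathcal L$ to $\mathrm{err}(r')$ is a sum of independent terms in $[0,\kappa]$. Its mean is at most $e_{\mathcal L}$, by Lemmas B.1 and 3.3. Put
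$$b=16\eta^{-2}\kappa\ln N=\eta\beta/2.$$
By (6), the sum is below $\gamma(e_{\mathcal L}+b)$ with probability at least $1-1/N$. In that case,
$$\mathrm{err}(r')\le\gamma^4\epsilon+\beta.\tag{8}$$

**Step 4: The benchmark barely falls.** Let $\Phi(t)=\mu(y\in\mathcal L:r^*(y)\ge t)$, and define $\Phi'(t)$ from $r'$ in the same way. By Lemma B.1, $\mathbb E\Phi'(t)=\Phi(t)$. For each integer $i\ge0$ with $\gamma^ib\le\mu(\mathcal L)$, let $t_i$ be the largest $t$ with $\Phi(t)\ge\gamma^ib$. There are at most $N$ such indices, because $\eta b\ge1/N$.

By (6), with probability at least $1-N\cdot N^{-2}$ we have $\Phi'(t_i)\ge\gamma^{i-1}b$ for all $i$. By monotonicity, $\Phi'(t)\ge\gamma^{-2}\Phi(t)$ whenever $\Phi(t)\ge b$. Heavy rewards were only permuted within groups, so
$$\mu(r'\ge t)\ge\gamma^{-4}\big(\mu(r^*\ge t)-b\big)\qquad\text{for all }t.$$

Let $q$ and $q'$ be the quantile functions in (1) for $r^*$ and $r'$. For $u\in[\beta,1]$ we have $u-b\ge u/\gamma$, and hence $q'(\gamma^{-5}u)\ge q(u)$. Given a feasible $w$ in (1), define $w'(u)=\gamma^5w(\gamma^5u)$ for $u\le\gamma^{-5}$ and $w'(u)=0$ otherwise. This density has second moment at most $\gamma^5C$. By Cauchy–Schwarz,
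$$\int w'q'\ge\int wq-\int_{u<\beta}w\ge\int wq-\sqrt{C\beta}.$$
Therefore
$$B_{\gamma^5C}(r')\ge B_C(r^*)-\sqrt{C\beta}.\tag{9}$$

**Step 5: Conclusion.** Inequalities (8) and (9) hold together with probability at least $1-2/N$. Conditioning on this event raises the mean of a $[0,1]$-valued variable by at most $2/N$. By (7), some $r'$ satisfies (8), (9) and $\mathrm{Val}(\mathcal A,(\mu,\hat r,r'))\le\mathrm{Val}_1+2/N$. Since $\mathcal A$ was arbitrary,
$$B_C(r^*)-\mathrm{Val}_1\le\mathcal M(\gamma^5\epsilon+\beta,\gamma^5C)+\sqrt{C\beta}+2/N.$$
Regrets lie in $[-1,1]$, so the complement of $\mathcal E$ adds at most $2/N$. This proves (a).

For (b), $\mu(y^*)\ge\beta\ge\kappa$, so $y^*$ is heavy on $\mathcal E$. The swaps move the reward $1$ only toward higher scores within its group. Almost surely no light response receives reward $1$, because the isotonic law preserves the reward marginal. Hence $r'$ has a unique optimum, with probability at least $\gamma^{-4}\mu(y^*)$ and score at least $\hat r(y^*)$. The same argument with benchmark $1$ proves (b). ∎

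## D Proofs of Lower Bounds

Throughout, the distribution of a strategy's list depends on $(\mu,\hat r)$ but not on $r^*$.

### D.1 Fixed thresholds (Proposition 4.1)

**Case 1: $\alpha\ge2/\sqrt N$.** Take two responses, with $\mu(y^*)=1/\sqrt N$ and $\hat r=r^*=\mathbf 1_{\{y^*\}}$. By Markov's inequality, $y^*$ survives the filter with probability at most $1/2$.

**Case 2: $\alpha<2/\sqrt N$.** Take $K$ responses with probability $4/\sqrt N$, score $1$ and reward $0$. Give the remaining mass to $y^*$, with score $1-1/N$. With probability at least $1-Ke^{-\sqrt N/2}$, all $K$ wrong responses survive and fill the list.

The bounds on $\epsilon_{\rm opt}$, $C^*$ and $\epsilon_{\rm RM}$ are immediate in both cases. ∎

### D.2 Universality (Theorem 6.1)

For a score $z$, let $\mathcal A_z$ submit the first $k$ of its $N$ samples with score at least $z$, or all of them if there are fewer. It selects $X=\min\{k,\mathrm{Bin}(N,Q(Z\ge z))\}$ samples, and its value is
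$$G_z(Q)=\int_0^1\mathbb E\Big[1-\big(1-Q(R>t\mid Z\ge z)\big)^X\Big]dt,$$
with $G_z(Q)=0$ if $Q(Z\ge z)=0$. This is monotone under $\preceq$, so $G_z\in\mathcal G_{k,N}$.

Fix $\mu$, $\hat r$ and $y$. Take $r^*=\mathbf 1_{\{y\}}$ and $z=\hat r(y)$. The value of any strategy is now its probability of submitting $y$. The strategy $\mathcal A_z$ submits $y$ exactly when some copy of $y$ is a leader. Since $\mathcal A$ attains $\rho G_z$, the first claim follows.

Let $\mu$ be uniform on $M$ responses with distinct scores, and sum over $y$. As $M\to\infty$, repeats become negligible, and sample $i$ is a leader with probability tending to $\min\{1,k/i\}$. Hence $K\ge\rho L_{k,N}$. ∎

### D.3 The rate of BoM without tuning (Theorem 6.2)

Put $D=100a^2$, $m=\lceil k/D\rceil$ and $J=\lfloor\frac12\log_D(N/k)\rfloor$. For $s\in[J]$, level $s$ contains $m$ responses, each with probability $D^{-s}/m$ and score $1-D^{-s}$. One more response has the remaining mass and score $0$.

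Choose any $y^*$ in level $s$, and put $\Delta=D^{1-s}$. Set $r^*(y^*)=1$, and $r^*=\min\{\hat r,1-\Delta\}$ elsewhere. Errors occur only in levels $s$ and above. We have $\epsilon_{\rm opt}=\Delta/D$ and
$$C^*\epsilon_{\rm RM}^2\le\Delta^2\Big(\frac1{D^2}+m-1+\frac m{D-1}\Big)\le\frac{4k\Delta^2}D.$$
Also, $N/C^*\ge\sqrt{N/k}$ and $\Delta\ge\sqrt{k/N}$. So $ae^{-N/(aC^*)}\le\Delta/5$ once $c'$ is large.

The assumed bound gives $\mathrm{Regret}\le\Delta/100+\Delta/5+\Delta/5<\Delta/2$. Omitting $y^*$ costs at least $\Delta$, so $y^*$ is submitted with probability at least $1/2$. This holds for all $mJ$ choices of $y^*$. The expected list size is therefore at least $kJ/(2D)$. ∎

### D.4 Instance optimality (Theorem 6.3)

Let $m=\lfloor N^{1/3}\rfloor$ and $J=\lfloor\log_{100}m\rfloor$. For $s\in[J]$ and $j\in[m]$, give response $y_{s,j}$ probability $\mu_s=100^{-s}/m$ and score $1/(jN)$. One more response has the remaining mass and score $0$. For large $N$, we have $\mu_s\ge N^{-2/3}\ge\beta$.

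Take $r^*=\mathbf 1_{\{y_{s,j}\}}$. Then $C^*=1/\mu_s\le1/\beta$, and we may take $\epsilon=2\mu_s$. Consider any reward function allowed in $\mathcal M^{\rm u}(\gamma^5\epsilon+\beta,\gamma^5C^*,\epsilon_{\rm opt})$. Since $\gamma^5\le32$, its optimum $y$ satisfies
$$\mu(y)\ge\mu_s/32,\qquad\mu(y)(1-1/N)^2\le65\mu_s,\qquad\hat r(y)\ge1/(jN).$$
Hence $y\in\{y_{s,1},\dots,y_{s,j}\}$.

A $(k,N)$-strategy can choose $\min\{k,j\}$ of these responses uniformly and submit those that it has sampled. It finds $y$ with probability at least $\min\{1,k/j\}-e^{-N\mu_s}$. So $\mathcal M^{\rm u}\le1-\min\{1,k/j\}+1/N$ for large $N$.

A strategy satisfying Theorem 5.5(b) must therefore submit $y_{s,j}$ with probability at least $\min\{1,k/j\}-5/N$. Summing over $s$ and $j$, its expected list size is at least
$$J\,(L_{k,m}-5m/N)=\Omega(k\log^2N),$$
where we used $k\le N^{1/4}$. ∎
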